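\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathbb F}
\newcommand{\cS}{\mathcal S}

\title{Instrumental Variables for Individual Effects:\\ When Crossovers Identify the Distribution of Dynamic Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A two-arm trial with perfect compliance does not, in general, identify even the variance of individual treatment effects. This paper gives conditions under which a trial with time-varying crossovers identifies their entire distribution among compliers, although crossover is confounded and initial assignment is the only instrument. Each complier's effect is assumed to depend on exposure but not on the follow-up wave, and the wave ignorability assumption of Angrist et al.\ (2025) is extended from means to all cumulants that involve effects. This excludes selection on gains. It imposes neither rank invariance nor independence of effects and untreated outcomes. If effect paths follow a factor model of unknown finite dimension with unknown loadings, and follow-up is unbounded, their distribution is identified whenever the first stage satisfies no linear recurrence. When compliers assigned to treatment start immediately, this condition is also necessary for identification throughout the model. With immediate compliance, one factor with known loadings, and a first stage that stays positive, finite follow-up identifies one additional moment for each wave in which compliers cross over. Randomizing the same start dates would in general identify no more. The variance is a Wald ratio.
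\end{abstract}

\section{Introduction}

A patient considering a cardiac procedure wants to know how likely it is to help and how long the help will last. An average effect answers neither question. A steady four-point gain in quality of life might be shared by everyone. It might also combine large gains for a few with losses for many, or fading gains for some with growing gains for others. A conventional trial cannot usually tell these cases apart, since it reveals the distributions of treated and untreated outcomes but not how they are paired.

\citet{afghty} study trials, such as ISCHEMIA, in which control patients cross over to an irreversible treatment throughout follow-up. They use random assignment as an instrumental variable (IV) for time since treatment. Average effects at every length of exposure are identified under \emph{wave ignorability}, which requires these averages to agree across follow-up waves and complier groups. In that analysis, and in \citet{ft}, crossovers are an obstacle to be corrected for.

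This paper shows that crossovers also carry information that a perfectly executed trial lacks. I strengthen wave ignorability in three ways. Each complier has her own effect path, indexed by exposure. Every cumulant involving that path, and not only its mean, is common across complier groups. Finally, paths vary around an unrestricted mean in finitely many dimensions. Like wave ignorability, these assumptions exclude selection on gains. They allow crossover to be driven by unobserved and evolving health, and they are compatible with any dependence between effects and untreated outcomes. Under these assumptions I obtain three results.

First, suppose that heterogeneity is one-dimensional with a known shape. Then the variance of individual effects is a Wald ratio (Theorem~\ref{th:var}). Take a combination of waves whose first stage is zero and square it. The intention-to-treat effect on the squared residual outcome, divided by that on the squared treatment, equals the variance whenever the denominator is nonzero.

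Second, suppose in addition that compliers assigned to treatment start immediately and that some compliers never cross over. If compliers cross over in $n-1$ different waves, the first $n$ moments of the individual effect are identified (Theorem~\ref{th:finite}). In general the next moment is not, and it would remain unidentified if the same start dates were assigned at random. Confounding therefore costs no identified moments.

The main result drops the known shape. With unbounded follow-up, an unknown number of factors, and unknown loadings, the joint distribution of the whole effect path is identified whenever the sequence of first stages satisfies no linear recurrence (Theorem~\ref{th:main}). This determines the share of compliers who are harmed and the share whose benefit fades. The conclusion survives serially independent noise in potential outcomes, provided no factor is purely transient. Theorem~\ref{th:nec} gives converses under immediate compliance. Every recurrent first stage admits indistinguishable models with different effect distributions. Without the factor structure, even the variance can be unidentified at any first stage with a positive limit.

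Earlier work on the distribution of effects mostly restricts the dependence between potential outcomes. \citet{hsc} consider rank restrictions and independence of gains from untreated outcomes, and \citet{chh} use factor models with independent errors. Weaker restrictions yield bounds \citep{fp,callaway}. \citet{wm} assume that the conditional law of one potential outcome given the other is stable across several experiments. The standard IV framework identifies the two marginal distributions for compliers \citep{ia,ir}.

The closest results come from random coefficient models. \citet{ab} identify coefficient distributions in panels with strictly exogenous regressors, restricted serial dependence, and errors independent of the coefficients. \citet{bl} develop this approach for dynamic effects in event studies; see also \citet{bpa}. These models permit selection on gains, which I exclude, but restrict selection on outcome shocks, which I permit. \citet[Proposition 2]{hh} show that $n+1$ values of an exogenous regressor identify $n$ moments, and \citet{bpb} give support conditions for short panels under moment homogeneity. Theorem~\ref{th:finite} attains the Hermann--Holzmann count with an endogenous treatment and a two-valued instrument. Control function methods handle endogeneity by restricting the first stage so that a control variable can be recovered \citep{mt,laage,li}. No such variable is used here. That randomized switches of treatment can reveal patient-specific responses is familiar from replicate crossover designs \citep{senn}. To my knowledge, identification of the effect distribution from a single confounded, irreversible switch and one binary instrument, without restricting how effects depend on untreated outcomes, is new.

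Section~\ref{s:ex} gives an example. Section~\ref{s:iv} states the identification results, and Section~\ref{s:est} discusses estimation. Section~\ref{s:con} concludes. Proofs are in the appendix.

\section{What Crossovers Reveal}\label{s:ex}

Consider a trial with two waves. Everyone assigned to treatment is treated in wave 1. No control is treated in wave 1, and half are treated in wave 2. Initial health $X$ equals $1$ or $-1$ with equal probability and is unrelated to crossover. Compare three populations.
\begin{enumerate}
\item[I.] Untreated health is $X$ in both waves, and treatment has no effect.
\item[II.] Untreated health is $X$ in both waves, and treatment changes it by $-2X$. Half of patients gain and half lose.
\item[III.] Treatment has no effect. Half of patients see their health change from $X$ to $-X$ between waves, and these are the ones who would cross over.
\end{enumerate}
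The average effect is zero in all three. A trial with perfect compliance cannot distinguish I from II. The control arm of our trial cannot distinguish II from III, because in both the outcomes of crossovers change sign. The two arms together single out II, where outcomes change sign in the control arm only.

Let $D_w$ indicate treatment by wave $w$. The combination $D_1-2D_2$ has mean $-1$ in both arms. Its square has mean $1$ in the treatment arm and $2$ in the control arm, a difference of $-1$. The corresponding difference for $(Y_1-2Y_2)^2$ is $0$ in population I, $-4$ in II, and $0$ in III. The ratios $0$, $4$, and $0$ are the variances of individual effects.

\section{IV for Individual Effects}\label{s:iv}

\subsection{Conceptual Framework}

Outcomes are recorded in waves $w=1,\dots,\bar w$, where $\bar w$ may be infinite. Let $Z\in\{0,1\}$ denote assignment. Let $S(z)$ be the wave in which treatment starts under assignment $z$, with $S(z)=\infty$ if it does not start during follow-up. Write $S=S(Z)$. Exposure in wave $w$ is $T_w=\max\{w-S+1,0\}$, and $Y_w(t)$ is the potential outcome at exposure $t$. We observe $Z$, $S$, and $Y_w=Y_w(T_w)$. All outcomes, and all components of outcomes introduced below, have finite moments of every order.

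For an observed variable $A$, write $\Delta[A]=E[A\mid Z=1]-E[A\mid Z=0]$. The first stage and its increments are
\[
\pi_w=\Delta[\mathbf 1\{S\le w\}],\qquad \delta_s=\pi_s-\pi_{s-1},\qquad \pi_0=0 .
\]

\begin{assumption}[Instrument]\label{a:iv}
The potential outcomes of all waves and $(S(1),S(0))$ are jointly independent of $Z$. Also $0<P[Z=1]<1$, $S(1)\le S(0)$, and $\pi_1>0$.
\end{assumption}

A patient's \emph{type} is $\Theta=(S(1),S(0))$, and $C=\{S(1)<S(0)\}$ is the set of compliers. Following \citet{afghty}, the \emph{immediate compliers only} condition (IMCO) says that every complier has $S(1)=1$. Under IMCO, $-\delta_s$ is the share of patients of type $(1,s)$ for each $s\ge2$. IMCO is imposed only where stated.

\begin{assumption}[Individual Effect Paths]\label{a:path}
For compliers,
\[
Y_w(t)=X_w+\tau_t+\varepsilon_w(t),\qquad \tau_0=0,
\]
where each $\tau_t$ has a finite moment generating function near zero. Conditional on $X=(X_w)_w$, $\tau=(\tau_t)_t$, and $\Theta$, the vectors $\varepsilon_w=(\varepsilon_w(t))_t$ have mean zero and are independent across waves.
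\end{assumption}

A model is \emph{noiseless} if $\varepsilon=0$. Then $X_w=Y_w(0)$, and $\tau_t=Y_w(t)-Y_w(0)$ is the patient's own effect of $t$ waves of exposure. With noise, $\tau_t$ is that effect net of transitory shocks. The process $X$ need not be stationary or Markov.

\begin{assumption}[Higher-Order Wave Ignorability]\label{a:wi}
Every joint cumulant of $(X,\tau)$ that involves at least one coordinate of $\tau$ takes the same value conditional on each complier type.
\end{assumption}

At order one, this says that all complier types share the mean path $\Lambda_t=E[\tau_t\mid C]$, which gives the strong wave ignorability of \citet{afghty}. At order two, it says that they share $\Cov(\tau_t,\tau_{t'})$ and $\Cov(\tau_t,X_w)$. Cumulants of $X$ alone may differ across types.

The leading example is the \emph{additive model}: among compliers,
\[
X=U+W,\qquad (W,\tau)\text{ is independent of }(U,\Theta).
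\]
Assumption~\ref{a:wi} holds because cumulants of independent vectors add. The process $U$ is the part of health that drives crossover, and its joint law with $\Theta$ is arbitrary. The joint law of $W$ and $\tau$ is also arbitrary. Assumption~\ref{a:wi} is thus a restriction on selection. With perfect compliance there is only one complier type and it is vacuous.

\begin{assumption}[Factor Structure]\label{a:fac}
For compliers, $\tau_t=\Lambda_t+B'f_t$. Here $B$ is a mean-zero random vector of finite dimension $K$, and the loadings $f_t$ are nonrandom and span $\mathbb R^K$.
\end{assumption}

The spanning condition is a normalization. It makes $B$ an affine function of finitely many $\tau_t$, so Assumption~\ref{a:wi} applies with $B$ in place of $\tau$. No parametric form is imposed on $\Lambda$, on the loadings, or on the distribution of $B$. Set $f_t=0$ for $t\le0$.

Under these assumptions,
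\[
\Delta[Y_w]=\sum_{s\le w}\delta_s\Lambda_{w-s+1}.
\]
Since $\delta_1>0$, this triangular system identifies $\Lambda$, as in \citet[Theorem 3]{afghty}. The analysis that follows uses the residuals
\[
V_w=Y_w-\Lambda_{T_w}.
\]

\subsection{IV for the Variance of Effects}

Suppose first that $K=1$ and that the loadings are known, with $f_1=1$. The choice $f_t=1$ for all $t\ge1$ gives each patient a lasting deviation from the mean path. If $\Lambda_1\ne0$, the choice $f_t=\Lambda_t/\Lambda_1$ makes individual paths proportional to the mean path. Let $L_w=f_{T_w}$ and $\sigma^2=\Var(B\mid C)$.

\begin{theorem}[A Wald Ratio for the Variance]\label{th:var}
Let Assumptions~\ref{a:iv}--\ref{a:fac} hold with $K=1$. Let $a$ and $b$ be finitely supported weights on waves with $\Delta[a'L]=\Delta[b'L]=0$. If the model is noiseless, or if $a$ and $b$ have disjoint supports, then
\[
\Delta[(a'V)(b'V)]=\sigma^2\,\Delta[(a'L)(b'L)].
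\]
\end{theorem}
\begin{proof} See Appendix~\ref{p:var}. \end{proof}

Take $f_t=1$, so that $L_w=\mathbf 1\{S\le w\}$. In a noiseless model, any two waves $v<w$ with distinct positive first stages give
\begin{equation}\label{e:two}
\sigma^2=\frac{\Delta[(\pi_wV_v-\pi_vV_w)^2]}{\pi_v\pi_w(\pi_w-\pi_v)} .
\end{equation}
With noise, four waves suffice, provided the denominator below is nonzero:
\begin{equation}\label{e:four}
\sigma^2=\frac{\Delta[(\pi_3V_1-\pi_1V_3)(\pi_4V_2-\pi_2V_4)]}{\pi_1\pi_4(\pi_3-\pi_2)} .
\end{equation}
Both denominators vanish under perfect compliance.

\subsection{Higher Moments with Finite Follow-up}

Higher moments come from one identity. Let $\xi=(\xi_w)_w$ be indeterminates, and read all moment generating functions as formal power series. For general $K$, define
\[
M_s(\xi)=\Delta\big[e^{\xi'V}\mathbf 1\{S=s\}\big],\qquad
\eta_s(\xi)=\sum_w\xi_wf_{w-s+1},\qquad \eta_\infty=0,
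\]
and, for a complier type $\theta$,
\[
G(\xi,\eta)=\frac{E[e^{\xi'X}\mid\Theta=\theta]}{E[e^{\xi'X+\eta'B}\mid\Theta=\theta]} .
\]
The series $-\log G$ collects exactly the cumulants that involve $B$. By Assumption~\ref{a:wi}, $G$ does not depend on $\theta$. Note that $G(\xi,0)=1$ and $G(0,\eta)=1/E[e^{\eta'B}\mid C]$.

\begin{lemma}\label{l:id}
Let Assumptions~\ref{a:iv}--\ref{a:fac} hold. In a noiseless model,
\begin{equation}\label{e:id}
\sum_s M_s(\xi)\,G(\xi,\eta_s(\xi))=0,
\end{equation}
where the sum includes $s=\infty$. With noise, the left side has coefficient zero on every monomial $\xi_{w_1}\cdots\xi_{w_k}$ with distinct $w_1,\dots,w_k$.
\end{lemma}
\begin{proof} See Appendix~\ref{p:id}. \end{proof}

Multiplying by $G$ removes the treatment effect from the generating function, after which the two arms must agree. This is the logic of g-estimation \citep{robins}. The difficulty is that $G$ encodes all of the unknown dependence between effects and untreated outcomes, and has more arguments than the data. The task is to show that \eqref{e:id} nevertheless determines $G(0,\eta)$.

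\begin{theorem}[One Moment per Crossover Wave]\label{th:finite}
Let $\bar w<\infty$. Consider noiseless models that satisfy Assumptions~\ref{a:iv}--\ref{a:fac} with $K=1$ and known loadings, $f_1=1$. Let $\cS=\{s\le\bar w:\delta_s\ne0\}$ and $n=|\cS|$.
\begin{itemize}
\item[i.] If $\sum_{s\in A}\delta_s\neq0$ for every nonempty $A\subseteq\cS$, then $E[B^j\mid C]$ is identified for $j=1,\dots,n$. This condition holds under IMCO when $\pi_{\bar w}>0$.
\item[ii.] Suppose that IMCO holds, the model is additive, and the law of $(W,B)$ dominates a positive multiple of Lebesgue measure on some open ball. Then $E[B^{n+1}\mid C]$ is not identified. It remains unidentified if one also knows the complier distribution of the potential outcome path for each start date in $\cS\cup\{\infty\}$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{p:finite}. \end{proof}

Perfect compliance has $n=1$. Under IMCO, $n-1$ counts the waves in which some compliers cross over. If there are infinitely many such waves, part (i) applies at every horizon and identifies the distribution of $B$.

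Finitely many moments are already informative. When $\Lambda_t>0$, Cantelli's inequality bounds the share harmed at exposure $t$ by $\sigma^2f_t^2/(\sigma^2f_t^2+\Lambda_t^2)$. Two distributions on $[-M,M]$ that share $n$ moments are within $O(M/n)$ in Wasserstein-1 distance \citep[Proposition 1]{kv}.

The part of Assumption~\ref{a:wi} that involves $X$ is needed. Appendix~\ref{p:finite} also shows that, in the setting of part (ii), the variance is not identified if one assumes only that $\tau$ is independent of complier type.

\subsection{The Distribution of Effect Paths}

Known one-dimensional loadings fix the way patients differ over time. I now let both $K$ and the loadings be unknown.

Call the first stage \emph{recurrent} if there are constants $a_0,\dots,a_r$, not all zero, such that $\sum_la_l\pi_{w-l}=0$ for all large $w$. Equivalently, the series
\[
d(u)=\sum_{s\ge1}\delta_su^{s-1}=(1-u)\sum_{w\ge1}\pi_wu^{w-1}
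\]
is a rational function. Call loadings \emph{persistent} if $\{f_t:t\ge t'\}$ spans $\mathbb R^K$ for every $t'$. Polynomial trends and exponentially decaying loadings are persistent.

\begin{theorem}[Identification of the Distribution of Effect Paths]\label{th:main}
Let $\bar w=\infty$. Consider two models that satisfy Assumptions~\ref{a:iv}--\ref{a:fac}, possibly with different $K$ and different loadings, and that generate the same distribution of $(Z,S,Y)$. Suppose that the first stage is not recurrent.
\begin{itemize}
\item[i.] If both models are noiseless, they have the same complier distribution of $(\tau_1,\tau_2,\dots)$.
\item[ii.] With noise, they have the same $E[\tau_{t_1}\cdots\tau_{t_k}\mid C]$ for all distinct $t_1,\dots,t_k$. If both have persistent loadings, they have the same complier distribution of $(\tau_1,\tau_2,\dots)$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendices~\ref{p:rank} and~\ref{p:main}. \end{proof}

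The proof compares arrays of $k$th moments across arms. Dependence between effects and untreated outcomes contributes a finite sum of products of lower-order arrays. The $k$th moments of the effects contribute one shifted copy of an array for every start date, weighted by $\delta_s$. Unless the first stage is recurrent, the second contribution cannot be written in the first form.

Perfect compliance and a constant crossover hazard both give recurrent first stages. A continuous distribution of hazards does not. Specifically, suppose that IMCO holds and each complier has her own per-wave crossover probability $1-q$, so that $\pi_w=\pi_1E[q^{w-1}\mid C]$. The first stage is then recurrent only if $q$ has finite support.\footnote{A recurrence gives a nonzero polynomial $A$ with $E[q^mA(q)\mid C]=0$ for all large $m$. Taking linear combinations gives $E[q^mA(q)^2\mid C]=0$, so $q$ is almost surely zero or a root of $A$.}

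For noiseless models with known loadings, the proof also shows that each moment in Theorem~\ref{th:main} is determined by finitely many waves. The next result shows that neither non-recurrence nor the factor structure can be dropped.

\begin{theorem}[Necessity]\label{th:nec}
Let $\bar w=\infty$, and let $1\ge\pi_1\ge\pi_2\ge\dots\ge0$ with $\pi_1>0$. In each case below there are two noiseless additive models that satisfy IMCO, have this first stage, and generate the same distribution of $(Z,S,Y)$.
\begin{itemize}
\item[i.] If the first stage is recurrent, the models satisfy Assumptions~\ref{a:iv}--\ref{a:fac} with persistent loadings and have different complier distributions of $\tau_1$.
\item[ii.] If $\lim_w\pi_w>0$, the models satisfy Assumptions~\ref{a:iv}--\ref{a:wi} and have different values of $\Var(\tau_1\mid C)$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{p:nec}. \end{proof}

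Under IMCO and Assumptions~\ref{a:iv}--\ref{a:fac}, then, the distribution of effect paths is identified in every noiseless model with a given first stage if and only if that first stage is not recurrent.

\section{Estimation and Implications for Strategy Trials}\label{s:est}

Ratios \eqref{e:two} and \eqref{e:four} can be computed by a second IV regression on products of the usual two-stage least squares residuals. Different choices of waves must give the same variance, which provides a specification test.

For higher moments, Appendix~\ref{p:finite} reduces \eqref{e:id} to a finite linear system, \eqref{e:lin}. Replace the population means in that system by sample means and take the minimum-norm least squares solution. Inverting the estimated series $G(0,\eta)$ gives estimated moments of $B$.

\begin{proposition}\label{pr:est}
Under the conditions of Theorem~\ref{th:finite}(i), with $\cS$ known and an i.i.d.\ sample of $N$ fully observed patients, this estimator of the first $n$ moments of $B$ is $\sqrt N$-consistent and asymptotically normal.
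\end{proposition}
\begin{proof} See Appendix~\ref{p:finite}. \end{proof}

\citet{afghty} report ISCHEMIA first stages of $0.68$ in wave 1 and $0.54$ in wave 5, with compliance close to IMCO. If compliers cross over in each later wave, Theorem~\ref{th:finite} identifies five moments under its assumptions. Precision is another matter. The denominator of \eqref{e:two} for these two waves is about $-0.05$, and only 670 patients are observed in wave 5. I have not analyzed the trial data, and would expect useful estimates to need larger samples or more crossover. Where baseline severity predicts both gains and crossover, the assumptions should be imposed within severity strata, and the results apply stratum by stratum.

\section{Summary and Conclusions}\label{s:con}

Crossovers let the same patient be seen before and after treatment, and random assignment separates the effect of the switch from the health changes that prompted it. Under higher-order wave ignorability and a finite factor structure, these two facts identify the complier distribution of effect paths, given unbounded follow-up and a first stage that is not recurrent. In the noiseless one-factor model with known loadings, immediate compliance, and a positive first stage, each crossover wave adds a moment.

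The assumptions are stronger than those needed for average effects, and they exclude selection on gains among compliers. The results concern the distribution of effects, not its joint distribution with untreated outcomes, and they do not address death or attrition. Within these limits, a trial with crossovers can answer a question that the same trial with perfect compliance cannot.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:var}}\label{p:var}

Noncompliers have the same $V$ and $L$ in both arms, so they contribute nothing to any contrast. For a complier type $\theta$ in arm $z$, $L$ equals a nonrandom vector $\ell$, and $V=X+B\ell+\varepsilon$, with noise evaluated at the realized exposures. By Assumption~\ref{a:wi}, $E[B\mid\theta]=0$, $E[B^2\mid\theta]=\sigma^2$, and $\kappa=E[BX\mid\theta]$ does not depend on $\theta$. Terms involving noise have mean zero, because either $\varepsilon=0$ or the supports are disjoint. Hence
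\[
E[(a'V)(b'V)\mid\theta,Z=z]=E[(a'X)(b'X)\mid\theta]+(a'\ell)(b'\kappa)+(b'\ell)(a'\kappa)+\sigma^2(a'\ell)(b'\ell).
\]
Difference across arms and sum over types, weighting by their probabilities. The first term cancels. The next two give $\Delta[a'L]\,b'\kappa+\Delta[b'L]\,a'\kappa=0$. The last gives the result. For \eqref{e:two} and \eqref{e:four}, use $\Delta[L_vL_w]=\pi_{\min\{v,w\}}$. \qed

\subsection{Proof of Lemma~\ref{l:id}}\label{p:id}

A complier who starts in wave $s$ has residuals $V^s_w=X_w+B'f_{w-s+1}$ plus noise. In a noiseless model, therefore,
\begin{equation}\label{e:type}
E[e^{\xi'V^s}\mid\theta]\;G(\xi,\eta_s(\xi))=E[e^{\xi'X}\mid\theta].
\end{equation}
By Assumption~\ref{a:iv}, noncompliers cancel from $M_s$, leaving a sum over complier types:
\[
M_s=\sum_{\theta=(s_1,s_0)}P[\Theta=\theta]\,\big(\mathbf 1\{s_1=s\}-\mathbf 1\{s_0=s\}\big)\,E[e^{\xi'V^s}\mid\theta].
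\]
Multiply by $G(\xi,\eta_s)$, use \eqref{e:type}, and sum over $s$. Each type appears once with each sign, so the total is zero. For each coefficient the sums converge absolutely, because $X$ has finite moments.

With noise, Assumption~\ref{a:path} implies that the expected product of $V^s_w$ over distinct waves is unchanged when noise is deleted. Thus \eqref{e:type} holds up to monomials divisible by some $\xi_w^2$. Such monomials keep this property under multiplication, which proves the second claim. \qed

\subsection{Proofs of Theorem~\ref{th:finite} and Proposition~\ref{pr:est}}\label{p:finite}

\paragraph{Part (i).}
Under IMCO, $\delta_s<0$ for $s\in\cS\setminus\{1\}$. A nonempty subset of $\cS$ that omits $1$ has a negative sum, and one that contains $1$ has a sum of at least $\pi_{\bar w}$. This verifies the last sentence of (i).

Since $f_1=1$, the map $\xi\mapsto(\eta_1,\dots,\eta_{\bar w})$ is triangular and invertible. Restrict $\xi$ to the subspace on which $\eta_s=0$ for $s\notin\cS$, and use $x_s=\eta_s$, $s\in\cS$, as coordinates. Write $G=1+\sum_{j\ge1}g_j(x)\eta^j$ and define the identified series
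\[
P_0=\sum_sM_s,\qquad P_j=\sum_{s\in\cS}M_s\,x_s^j\quad(j\ge1).
\]
Because $M_s(0)=\delta_s$, the lowest-degree term of $P_j$ for $j\ge1$ is $p_j=\sum_{s\in\cS}\delta_sx_s^j$. Write $O(m)$ for a series with no terms of degree below $m$. Then \eqref{e:id} implies
\begin{equation}\label{e:lin}
P_0+\sum_{j=1}^ng_jP_j=O(n+1).
\end{equation}
This is a finite linear system in the coefficients of each $g_j$ of degree at most $n-j$. The numbers $g_1(0),\dots,g_n(0)$ are Taylor coefficients of $1/E[e^{\eta B}\mid C]$ and determine the first $n$ moments. It suffices to show that \eqref{e:lin} determines them.

First, $p_1,\dots,p_n$ have no common zero in $\mathbb C^n\setminus\{0\}$. This observation is standard for weighted power sums \citep[see][]{er}. Suppose that $x\neq0$ is a common zero with distinct nonzero coordinate values $v_1,\dots,v_m$, and let $\omega_i=\sum_{s:x_s=v_i}\delta_s$. Then $\sum_i\omega_iv_i^j=0$ for $j=1,\dots,m$. The Vandermonde determinant forces every $\omega_i$ to vanish, contrary to hypothesis.

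I now use a standard algebraic fact \citep[Sections 1.6 and 2.1]{bh}. If $n$ real homogeneous polynomials of positive degree in $n$ variables have no common nonzero complex root, they form a regular sequence. Consequently every polynomial relation $\sum_jh_jp_j=0$ has the form $h_j=\sum_ia_{ij}p_i$ with polynomials $a_{ij}=-a_{ji}$.

\emph{Claim.} If $\sum_{j=1}^nh_jP_j=O(n+1)$, there are polynomials $a_{ij}=-a_{ji}$ of degree at most $n$ such that
\begin{equation}\label{e:kos}
h_j=\sum_ia_{ij}P_i+O(n-j+1),\qquad j=1,\dots,n.
\end{equation}

To prove this, let $e$ be the minimum over $j$ of $j$ plus the lowest degree present in $h_j$. If $e>n$, take $a=0$. Otherwise, the terms of degree $e$ give $\sum_jh_j^{(e-j)}p_j=0$, where superscripts denote homogeneous parts. Hence $h_j^{(e-j)}=\sum_ia_{ij}p_i$, where the antisymmetric $a_{ij}$ may be taken homogeneous of degree $e-i-j$. Replace $h_j$ by $h_j-\sum_ia_{ij}P_i$. By antisymmetry $\sum_jh_jP_j$ is unchanged, while $e$ strictly increases. Finitely many repetitions prove the claim.

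The difference $h$ of two solutions of \eqref{e:lin} satisfies \eqref{e:kos}. Since $P_i(0)=0$, it follows that $h_j(0)=0$ for all $j\le n$. \qed

\paragraph{Part (ii).}
The construction is a switching component from tomography \citep{gardner}. Let $f^s$ be the vector with entries $f_{w-s+1}$, with $f^\infty=0$. Let $v_s=\rho(-f^s,1)$ for some $\rho>0$, and write $[v]$ for a unit mass at $v$. Let $\lambda$ be uniform on the ball concentric with the given one and of half its radius. Define $\nu$ as the convolution of $\lambda$ with the $n+1$ signed measures
\[
[v_s]-[0],\qquad s\in\cS\cup\{\infty\}.
\]
For small $\rho$, $\nu$ has a bounded density supported in the given ball, and it has total mass zero. Adding $\epsilon\nu$ to the law of $(W,B)$ therefore gives a probability law for small $\epsilon>0$. Keep the rest of the model fixed.

For $s\in\cS\cup\{\infty\}$, the linear map $(W,B)\mapsto W+Bf^s$ sends $v_s$ to zero, so it sends $\nu$ to the zero measure. The law of the outcome path for start date $s$ is thus unchanged within every complier type. Under IMCO compliers use no other start dates, so the observed law is unchanged. The $B$-marginal of $\nu$ acts as a finite difference of order $n+1$. It leaves the first $n$ moments fixed, including the zero mean, and the next moment changes by $\epsilon(n+1)!\rho^{n+1}$. \qed

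For the claim at the end of Section 3.3, instead perturb the law of $(W,B)$ within each type $(1,s)$ by $\epsilon\lambda*([v_1]-[0])*([v_s]-[0])$. Both observed path distributions of that type are unchanged. The law of $B$ changes in the same way in every type, so $\tau$ remains independent of type, and $\sigma^2$ rises by $2\epsilon\rho^2$.

\paragraph{Proposition~\ref{pr:est}.}
Write \eqref{e:lin} as $A\gamma=b$. The entries of $A$ and $b$ are smooth functions of finitely many population means, including those that define $\Lambda$. The subset-sum condition persists under small changes in these means, so the claim above applies throughout a neighborhood.

Let $A^*$ be the matrix of the map that takes antisymmetric $(a_{ij})$ of degree at most $n$ to the series $\sum_ia_{ij}P_i$ truncated at degree $n-j$, for $j=1,\dots,n$. Antisymmetry and the claim give $\ker A=\operatorname{im}A^*$. The ranks of $A$ and $A^*$ thus have a constant sum. Both are lower semicontinuous, so both are locally constant. The Moore--Penrose solution $A^+b$ is therefore a smooth function of the means. At the true means it solves \eqref{e:lin} and so has the correct $g_j(0)$. The moments of $B$ are polynomials in the $g_j(0)$. The central limit theorem and the delta method complete the proof. \qed

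\subsection{A Rank Lemma}\label{p:rank}

Let $\F$ be a field and $[k]=\{1,\dots,k\}$. Call a formal power series in $z_1,\dots,z_k$ over $\F$:
\begin{itemize}
\item \emph{separable} if it is a finite sum of products $\varphi_1(z_1)\cdots\varphi_k(z_k)$;
\item \emph{split} if it is a finite sum of products $A(z_I)A'(z_{[k]\setminus I})$, where the nonempty proper subset $I$ may vary across terms.
\end{itemize}
Split series are those of finite partition rank in the sense of \citet{naslund}.

Call series $d_j(u)=\sum_md_{j,m}u^m$, $j=1,\dots,J$, \emph{free} if, for every $r$ and all $a_{ji}\in\F$,
\begin{equation}\label{e:free}
\sum_{j=1}^J\sum_{i=0}^ra_{ji}\,d_{j,m-i}=0\ \text{ for all large }m\quad\Longrightarrow\quad\text{all }a_{ji}=0.
\end{equation}
By applying linear functionals, \eqref{e:free} then also holds when the $a_{ji}$ lie in any vector space over $\F$. A single series is free exactly when it is not rational.

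\begin{lemma}\label{l:rank}
Let $k\ge2$, let $d_1,\dots,d_J$ be free, and let $c_1,\dots,c_J$ be separable. If
\[
T=\sum_jc_j(z_1,\dots,z_k)\,d_j(z_1z_2\cdots z_k)
\]
is split, then every $c_j$ is zero.
\end{lemma}

\begin{proof}
I use the following \emph{descent} principle twice. Suppose that a homogeneous linear system in finitely many unknowns has coefficients in an integral domain and has a nonzero solution in a field containing that domain. Then it has a nonzero solution in the domain. This holds even with infinitely many equations, because rank is determined by minors and denominators can be cleared.

The proof is by induction on $k$, for all fields and all $J$ at once.

\emph{Base case, $k=2$.} Suppose that some $c_j\ne0$. Write $c_j=\sum_ib_{ji}(z_1)\varphi_i(z_2)$ and $T=\sum_la_l(z_1)A_l(z_2)$, where each of the families $(\varphi_i)$ and $(A_l)$ is linearly independent over $\F$. Then
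\[
\sum_{j,i}b_{ji}(z_1)\,\varphi_i(z_2)\,d_j(z_1z_2)=\sum_la_l(z_1)A_l(z_2).
\]
Equating coefficients of each power of $z_2$ gives a homogeneous linear system in $(b_{ji},a_l)$ with coefficients in $\F[z_1]$. By descent, it has a nonzero solution in polynomials. In that solution some $b_{ji}$ is nonzero, since the $A_l$ are independent.

Using this solution, write $\sum_ib_{ji}(z_1)\varphi_i(z_2)=\sum_{i=0}^rz_1^ie_{ji}(z_2)$. Some $e_{ji}$ is nonzero, since the $\varphi_i$ are independent. The right side of the display now has bounded degree in $z_1$. Taking the coefficient of $z_1^m$ and dividing by $z_2^{m-r}$ gives
\[
\sum_{j,i}\big(z_2^{r-i}e_{ji}(z_2)\big)\,d_{j,m-i}=0\quad\text{for all large }m.
\]
This contradicts \eqref{e:free}.

\emph{Inductive step, $k\ge3$.} In a split representation of $T$, let $a_l(z_1)A_l(z_2,\dots,z_k)$, $l=1,\dots,R$, be the terms in which $z_1$ is alone in its factor. Introduce indeterminates $y_0,\dots,y_R$, and let $\F'$ be the fraction field of $\F[[y_0,\dots,y_R]]$. There is a nonzero $x\in(\F')^{R+1}$ with $\sum_px_pa_l(y_p)=0$ for every $l$. Consider
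\[
\sum_px_pT(y_p,z_2,\dots,z_k)=\sum_{p,j}x_p\,c_j(y_p,z_2,\dots,z_k)\;d_j(y_pz_2\cdots z_k).
\]
The $R$ terms just listed cancel. Every other term still factors over a nontrivial partition of $\{2,\dots,k\}$. This series is therefore split over $\F'$ in $k-1$ variables. The coefficients $x_pc_j(y_p,\cdot)$ are separable over $\F'$.

It remains to check that the series $d_j(y_pu)$, indexed by $(p,j)$, are free over $\F'$. Suppose instead that
\[
\sum_p\Big(\sum_j\sum_{i=0}^ra_{pji}\,y_p^{m-i}d_{j,m-i}\Big)=0\qquad\text{for all }m\ge m_0,
\]
with some $a_{pji}\ne0$. By descent, take the $a_{pji}$ in $\F[y_0,\dots,y_R]$, of degree at most $D$. When $m>D+r$, every monomial in the $p$th bracket has degree above $D$ in $y_p$ and at most $D$ in each other variable. Different brackets thus share no monomials, and each vanishes. Dividing by $y_p^{m-r}$ gives $\sum_{j,i}(a_{pji}y_p^{r-i})d_{j,m-i}=0$ for all large $m$. By \eqref{e:free}, every $a_{pji}$ is zero, a contradiction.

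The inductive hypothesis now gives $x_pc_j(y_p,z_2,\dots,z_k)=0$ for all $p$ and $j$. Some $x_p$ is nonzero, so every $c_j$ is zero.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{p:main}

Mark the second model with tildes. The two models share $\Lambda$ and all the $M_s$. Put $\tau^\circ=\tau-\Lambda$. For series in $\xi$, let $\equiv$ mean equality in part (i). In part (ii), let it mean equality of coefficients on monomials with no repeated variable. In both cases $\equiv$ is preserved by sums, products, and taking homogeneous parts.

\paragraph{Step 1: Subtracting the identities.}
Stack the loadings as $\bar f_t=(f_t,\tilde f_t)$ and let $\bar\eta_s=\sum_w\xi_w\bar f_{w-s+1}$. For $\bar\eta=(\eta,\tilde\eta)$, let $H(\xi,\bar\eta)=G(\xi,\eta)-\tilde G(\xi,\tilde\eta)$. Since $H(\xi,0)=0$, we can expand over multi-indices $\alpha$:
\[
H(\xi,\bar\eta)=H(0,\bar\eta)+\sum_{|\alpha|\ge1}h_\alpha(\xi)\,\bar\eta^\alpha,\qquad h_\alpha(0)=0.
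\]
Define $R_s(\xi)=H(0,\bar\eta_s)$ and $P_\alpha=\sum_sM_s\bar\eta_s^\alpha$. Each coefficient of $P_\alpha$ is a finite sum, because $\bar\eta_s$ involves only $\xi_w$ with $w\ge s$. Also $P_\alpha$ has no terms of degree below $|\alpha|$. Lemma~\ref{l:id} gives
\begin{equation}\label{e:diff}
\sum_{s<\infty}M_sR_s+\sum_{|\alpha|\ge1}h_\alpha P_\alpha\equiv0 .
\end{equation}
Moreover,
\[
R_s(\xi)=R_1(\xi_s,\xi_{s+1},\dots),\qquad
R_1(\xi)=\frac1{E[e^{\xi'\tau^\circ}\mid C]}-\frac1{\tilde E[e^{\xi'\tau^\circ}\mid C]} .
\]

\paragraph{Step 2: $R_1\equiv0$.}
The terms of $R_1$ of degree zero and one vanish. Let $k\ge2$, and suppose that its homogeneous parts of degree below $k$ are $\equiv0$. The same then holds for every $R_s$. The degree-$k$ part of \eqref{e:diff} is therefore
\begin{equation}\label{e:degk}
\sum_s\delta_sR_s^{(k)}+\sum_{1\le|\alpha|<k}(h_\alpha P_\alpha)^{(k)}\equiv0 .
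\end{equation}
The sum over $\alpha$ is finite by Assumption~\ref{a:fac}.

For a series $A(\xi)$ and $I\subseteq[k]$, record the derivatives of order $|I|$ in the series
\[
A[I]=\sum_{(w_i)_{i\in I}}\frac{\partial^{|I|}A}{\prod_{i\in I}\partial\xi_{w_i}}(0)\prod_{i\in I}z_i^{w_i-1}.
\]
Let $c$ be this series for $A=R_1$ and $I=[k]$. By the chain rule, $c$ is a finite linear combination of products $\varphi_{j_1}(z_1)\cdots\varphi_{j_k}(z_k)$, where $\varphi_j(z)=\sum_t\bar f_{t,j}z^{t-1}$. So $c$ is separable. The corresponding series for $R_s$ is $(z_1\cdots z_k)^{s-1}c$. By the Leibniz rule and $h_\alpha(0)=P_\alpha(0)=0$, equation \eqref{e:degk} becomes
\begin{equation}\label{e:split}
c(z)\,d(z_1\cdots z_k)+\sum_{1\le|\alpha|<k}\ \sum_{\emptyset\ne I\subsetneq[k]}h_\alpha[I]\;P_\alpha\big[[k]\setminus I\big]=N(z).
\end{equation}
The double sum is split. In part (i), $N=0$. Since $d$ is not rational, Lemma~\ref{l:rank} gives $c=0$.

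In part (ii), every monomial of $N$ has two equal exponents. Fix distinct exponents $e_1,\dots,e_k\ge0$ and an integer $m>\max_ie_i$. Let $\Pi$ retain only the monomials $z_1^{n_1}\cdots z_k^{n_k}$ for which the numbers $n_i-e_i$ are all congruent modulo $m$. Then $\Pi N=0$, and $\Pi$ commutes with multiplication by $d(z_1\cdots z_k)$. Also, $\Pi$ is a sum of $m$ operators, each of which restricts every exponent to one residue class. It therefore maps separable series to separable series and split series to split series. Apply $\Pi$ to \eqref{e:split}. Lemma~\ref{l:rank} gives $\Pi c=0$, so the coefficient of $z_1^{e_1}\cdots z_k^{e_k}$ in $c$ is zero.

In both cases $R_1^{(k)}\equiv0$, which completes the induction.

\paragraph{Step 3: From moments to distributions.}
Multiplying $R_1\equiv0$ by both generating functions gives $E[e^{\xi'\tau^\circ}\mid C]\equiv\tilde E[e^{\xi'\tau^\circ}\mid C]$. In part (i), all joint moments agree. They determine the finite-dimensional distributions by the moment generating function condition in Assumption~\ref{a:path}. In part (ii), all moments at distinct exposures agree.

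Now suppose that both models have persistent loadings. The spaces $\operatorname{span}\{\bar f_t:t\ge t'\}$ decrease in $t'$, so they are constant from some $t_0$ on. For $t\ge t_0$, then, $\tau^\circ_t$ is a finite linear combination of coordinates at arbitrarily late exposures, with the same coefficients in both models. Given $t_1,\dots,t_k$, at most one of which is below $t_0$, expand those at or above $t_0$ over disjoint sets of late exposures. This expresses $E[\tau^\circ_{t_1}\cdots\tau^\circ_{t_k}\mid C]$ in terms of moments at distinct exposures, so it is the same in both models.

By persistence, there is a finite set $J$ of exposures, all at least $t_0$, on which the loadings of each model span its factor space. The law of $\tau^\circ_J$ is the same in both models. Fix any $t$, and write $\tau^\circ_t=\gamma'\tau^\circ_J$ in the first model. The equations $E[\tau^\circ_J(\tau^\circ_t-\gamma'\tau^\circ_J)\mid C]=0$ involve only moments on which the models agree. In the second model, $\tau^\circ_t-\gamma'\tau^\circ_J$ is therefore orthogonal to $\tau^\circ_J$. It also lies in the span of $\tau^\circ_J$, so it is zero. Both paths are the same linear function of $\tau^\circ_J$, and their laws agree. \qed

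\paragraph{Finitely many waves for each moment.}
In a noiseless model with known loadings, \eqref{e:id} is a linear system in the coefficients of $G$, subject to $G(\xi,0)=1$ and to $G(0,\eta)$ having no linear term. Each equation involves finitely many unknowns and finitely many waves. Step 2 applies to the difference of any two formal solutions. Since the loadings span $\mathbb R^K$, it shows that every coefficient of $G(0,\eta)$ is constant on the solution set. A finitely supported linear functional that vanishes on all solutions of a homogeneous system of finitely supported equations is a finite linear combination of those equations. Each such coefficient is thus determined by finitely many waves.

\subsection{Proof of Theorem~\ref{th:nec}}\label{p:nec}

In each case there is a series $a(u)=\sum_{l\ge0}a_lu^l$ with $a_0\ne0$ and $\|a\|=\sum_l|a_l|<\infty$, and an integer $r\ge1$, such that $a(u)d(u)$ is a polynomial of degree below $r$. In case (i), $d$ is rational, and we take $a$ to be a polynomial. In case (ii), take $a=1/d$ and $r=1$. This series is summable because $\sum_{s\ge2}|\delta_s|=\pi_1-\lim_w\pi_w<\delta_1$.

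\paragraph{A perturbation.}
For finitely supported real sequences $\xi$ and $\eta$, define
\[
Q(\xi,y)=(e^{iy}-1)\prod_{w=1}^r(e^{iy}-e^{i\xi_w}),\qquad
H(\xi,\eta)=\sum_{l\ge0}a_l\,Q(\xi,\eta_{l+1}).
\]
Let $H_s(\xi)=H(\xi,(\xi_s,\xi_{s+1},\dots))$ and $H_\infty=0$. Then
\begin{equation}\label{e:zero}
\sum_{s\ge1}\delta_sH_s(\xi)=\sum_{w\ge1}\Big(\sum_{l<w}a_l\delta_{w-l}\Big)Q(\xi,\xi_w)=0,
\end{equation}
because the bracket vanishes for $w>r$ and $Q(\xi,\xi_w)=0$ for $w\le r$.

Let $\mu$ be the law on the integers with $\mu(j)\propto2^{-|j|}$. Let $\phi(\xi)$ be the characteristic function of an i.i.d.\ $\mu$ sequence. Let $\psi(\xi,\eta)$ be that of $(W,\tau)$ when all coordinates are i.i.d.\ $\mu$, except that in case (i) we set $\tau_t=0$ for $t>1+\deg a$.

Each of $H$ and $H_s$ is the Fourier transform of a real signed measure with total mass zero and total variation at most $2^{r+1}\|a\|$. That measure is supported on integer vectors of $\ell_1$ norm at most $r+1$ that involve only coordinates with law $\mu$. Shifting a product of copies of $\mu$ by such a vector gives a law with density at most $2^{r+1}$ relative to the original. Take $\epsilon=4^{-(r+1)}/\|a\|$. Then $\psi(1+\epsilon H)$ and $\phi(1+\epsilon H_s)$ are characteristic functions of probability laws, each with density at most $2$ relative to its product law. All the moment conditions therefore hold.

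\paragraph{The two models.}
Give type $(1,s)$ probability $-\delta_s$ for $2\le s<\infty$, and type $(1,\infty)$ probability $\lim_w\pi_w$. The remaining patients are never treated and have outcome zero. Compliers have $Y_w(t)=U_w+W_w+\tau_t$, with $(W,\tau)$ independent of $(U,\Theta)$. Assignment is an independent fair coin. The models have the following characteristic functions:
\[
\begin{array}{lll}
 & (W,\tau) & U\text{ given }\Theta=(1,s)\\[2pt]
\text{Model A}\quad & \psi(1+\epsilon H)\quad & \phi\\
\text{Model B} & \psi & \phi(1+\epsilon H_s)
\end{array}
\]
Let $\psi_s(\xi)=\psi(\xi,(\xi_s,\xi_{s+1},\dots))$ and $\psi_\infty(\xi)=\psi(\xi,0)$.

In the control arm, the outcome path of type $(1,s)$ has characteristic function $\phi\psi_s(1+\epsilon H_s)$ in both models. In the treatment arm, all compliers start in wave 1. Their contribution to the characteristic function is $\pi_1\phi\psi_1(1+\epsilon H_1)$ in Model A and
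\[
\phi\psi_1\Big(\pi_1-\epsilon\sum_{s\ge2}\delta_sH_s\Big)
\]
in Model B. These are equal by \eqref{e:zero}. The observed distributions therefore coincide.

The characteristic function of $\tau_1$ in Model A is that in Model B multiplied by $1+\epsilon a_0(e^{iy}-1)^{r+1}$. The two laws share their first $r$ moments and differ in the next. In case (ii), where $r=1$, the variances differ.

In case (i), only finitely many $\tau_t$ are nonzero, so Assumption~\ref{a:fac} holds. To make the loadings persistent, replace every outcome path $(y_w)$ in both models by $\big(\sum_{j<w}y_{w-j}/j!\big)_w$. This applies the same filter to $U$, $W$, and $\tau$. It preserves the additive structure, the equality of observed distributions, and the value of $\tau_1$. The loadings now have generating functions $u^le^u$ for $l=0,\dots,\deg a$. No nontrivial linear combination of these is a polynomial, so the loadings are persistent. \qed

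\end{document}
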